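# Tight Bounds On BDDs For MSO Formulas Without Free Set Variables On Graphs Of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kučera and Martinek showed that the models of a fixed $\mathit{MSO}_2$ formula on a graph of size $n$ have a sentential decision diagram of linear size if the treewidth is bounded, and an ordered binary decision diagram (OBDD) of linear size if the pathwidth is bounded. We determine how close binary decision diagrams (BDDs) can come to linear size on graphs of bounded treewidth, for formulas with $r$ free vertex or edge variables and no free set variables. We use their encoding, with one boolean variable for each pair of a free variable and a value. For unrestricted BDDs, the worst-case size is $\Theta(n)$ if $r\le2$ and $\Theta(n\log\log n)$ for every $r\ge3$. For OBDDs, and also for read-once BDDs, it is $\Theta(n\log^{r-1}n)$. The constants depend on the formula and the treewidth. The lower bounds hold for fixed formulas on complete binary trees. It follows that a minor-closed class admits linear BDDs for all $\mathit{MSO}_2$ formulas exactly when its pathwidth is bounded.

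## 1 Introduction

By the theorem of Courcelle (1990), a graph property expressed in monadic second order logic ($\mathit{MSO}_2$) can be decided in linear time on graphs of bounded treewidth. Kučera and Martinek (2026) used the underlying dynamic programming to represent all models of a formula with free variables. They obtained sentential decision diagrams (SDDs) of linear size for bounded treewidth and OBDDs of linear size for bounded pathwidth. Building on Razgon (2014), they also gave a formula whose OBDDs need size $n^{\Omega(w)}$ on graphs of treewidth $w$. Related upper bounds for query lineages are due to Amarilli, Bourhis and Senellart (2016), and Razgon (2016) extended the lower bound to nondeterministic read-once branching programs.

These lower bounds leave two possible ways of extending the linear bound for BDDs from pathwidth to treewidth. The first is to allow a variable to be tested repeatedly. The hard functions are CNFs of linear length, so an unrestricted BDD of linear size can check them clause by clause. The second is to restrict the free variables. The hard formula has free set variables, whereas the framework of Kučera and Martinek also covers formulas whose models are tuples of vertices and edges. The boolean encoding of such a model has only constantly many ones.

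We show that linear size cannot be reached even if both ways are combined, and we find the exact overhead. Consider formulas with $r$ free vertex or edge variables and no free set variables. On graphs of bounded treewidth, all of them have unrestricted BDDs of size $O(n\log\log n)$, and one formula with $r=3$ needs this size on complete binary trees. If each variable may be tested only once, the worst-case size is $\Theta(n\log^{r-1}n)$, whether or not the order of the tests is fixed.

Our upper bound for unrestricted BDDs is related to Boolean dimension. Felsner, Mészáros and Micek (2020) proved that comparability in a poset whose cover graph has bounded treewidth can be decided by comparing the two elements in constantly many linear orders. Joret, Micek, Pilipczuk and Walczak (2023) extended this to directed graphs of bounded cliquewidth. The linear bound for $r=2$ is essentially their result in another language. We adapt two tools of Felsner et al. to show that $O(\log\log n)$ comparisons suffice for every fixed arity.

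Ramsey arguments against unrestricted branching programs go back to Pudlák (1984), whose bounds for symmetric functions were improved by Babai, Pudlák, Rödl and Szemerédi (1990). Our hard formula asks for the shape of the tree spanned by three leaves. Bojańczyk and Colcombet (2006) used the same property to show that tree-walking automata cannot be determinized. A BDD may depend on the tree and may access its leaves in any order, so we need a different argument. To our knowledge, both of our lower bounds and the $O(n\log\log n)$ upper bound are new.

Section 2 fixes the notation and Section 3 states the results. Section 4 puts the dynamic programming into the form used for the upper bounds in Sections 5 and 6. The lower bounds are proved in Sections 7 and 8. Section 9 gives two consequences and Section 10 concludes.

## 2 Background

Logarithms are binary and $[m]=\{1,\dots,m\}$. For a graph $G=(V,E)$ we write $n=|V|+|E|$ and assume $n\ge4$. Treewidth, pathwidth, nice tree decompositions and $\mathit{MSO}_2$ are defined as in Kučera and Martinek (2026).

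### 2.1 Trees

In a rooted tree, every vertex is its own ancestor and descendant. A vertex is *below* $v$ if it is a descendant of $v$. The lowest common ancestor of $u$ and $v$ is denoted by $u\wedge v$.

We write $T_h$ for the complete binary tree with $2^h$ leaves, where $h\ge1$. The *height* of a vertex of $T_h$ is its distance from the leaves below it. Formulas see $T_h$ as an undirected graph. Its root is the only vertex of degree two. Hence $\mathit{MSO}_2$ can define the root, the ancestor relation, the operation $\wedge$, the parity of the depth, and the property of having a given constant height.

### 2.2 Models As Boolean Functions

An **object formula of arity $r\ge1$** is an $\mathit{MSO}_2$ formula $\varphi$ whose free variables $x_1,\dots,x_r$ each range over vertices or over edges. It may quantify over sets.

For each $i\in[r]$ and each object $a$ of $G$ of the sort of $x_i$, there is a **decision variable** $[x_i=a]$. An assignment is **consistent** if for every $i$ exactly one variable $[x_i=a]$ is true. The function $\mathcal F_{\varphi,G}$ is true exactly on the consistent assignments that encode a model of $\varphi$ in $G$. We disregard the trivial case in which some $x_i$ has no possible value.

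### 2.3 Decision Diagrams

A **BDD** is a rooted directed acyclic graph with two terminals, labeled $0$ and $1$. Every other node is a *decision node*, which tests a variable and has a $0$-successor and a $1$-successor. An assignment determines a path from the root to a terminal, whose label is the output. The size $|B|$ of a BDD $B$ is the number of its decision nodes.

A BDD is read-once, or an **FBDD**, if no directed path tests a variable twice. It is an **OBDD** if, moreover, all paths respect one linear order of the variables.

## 3 Our Results

In the first two theorems, $\varphi$ is an object formula of arity $r$, $G$ has treewidth $w$, the parameter is $k=w+|\varphi|$, and $f$ is a suitable computable function.

**Theorem 1.** *The function $\mathcal F_{\varphi,G}$ has an OBDD of size at most $f(k)\,n\log^{r-1}n$.*

**Theorem 2.** *The function $\mathcal F_{\varphi,G}$ has a BDD of size at most $f(k)\,n\log\log n$. If $r\le2$, it has a BDD of size at most $f(k)\,n$.*

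**Theorem 3.** *There is an object formula $\tau$ of arity $3$ such that, for complete binary trees $G$, every BDD for $\mathcal F_{\tau,G}$ has size $\Omega(n\log\log n)$.*

**Theorem 4.** *For every $r\ge2$ there is an object formula $\mu_r$ of arity $r$ such that, for complete binary trees $G$, every FBDD for $\mathcal F_{\mu_r,G}$ has size $\Omega(n\log^{r-1}n)$. The constant depends on $r$.*

Theorem 3 extends to every arity $r>3$: add the conjuncts $x_i=x_i$, and fix the values of the new variables in the BDD. The linear lower bounds are trivial, since a satisfiable $\mathcal F_{\varphi,G}$ depends on all its variables. For every fixed bound $w\ge1$ on the treewidth, the hardest object formulas of each arity therefore have the following sizes.

| | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| OBDD, FBDD | $\Theta(n)$ | $\Theta(n\log n)$ | $\Theta(n\log^{r-1}n)$ |
| BDD | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n\log\log n)$ |
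| SDD (Kučera and Martinek) | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

Both overheads have the same origin. A tuple selects $r$ leaves in a tree of logarithmic height, and these leaves have $r-1$ branching points. A read-once diagram has to remember the depths of the branching points. An unrestricted diagram can instead compare them one bit at a time.

## 4 Evaluating A Formula On A Shallow Tree

In Sections 4–6, the notation $O(\cdot)$ hides factors bounded by a computable function of $k$.

**Lemma 1.** *There are a rooted tree $T$ of height $h=O(\log n)$, a set of states $Q\supseteq\{0,1\}$ of size $O(1)$, and a set $A\subseteq Q$ with the following properties.*

1. *The leaves of $T$ are the decision variables. Every inner vertex $v$ has a left child, a right child, and a function $\delta_v:Q\times Q\to Q$.*
2. *Let the state of a leaf be its truth value, and let the state of an inner vertex $v$ be $\delta_v$ applied to the states of its children. Then $\mathcal F_{\varphi,G}$ is true if and only if the state of the root is in $A$.*

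*Proof.* By Bodlaender (1989), $G$ has a rooted binary tree decomposition of width at most $3w+2$ and logarithmic depth. Making it nice multiplies the depth by $O(1)$.

The procedure of Kučera and Martinek (2026, Section 4), including its consistency check, evaluates $\mathcal F_{\varphi,G}$ bottom-up on this decomposition with $O(1)$ states. The state of a node is a function of the states of its children and, for a forget node, of $O(1)$ decision variables called its context. The contexts partition the decision variables.

Give every forget node with a nonempty context a second child. This child is the root of a binary tree whose leaves are the context variables, and whose inner vertices record the tuple of values below them. Next, delete all vertices with no decision variable below them, substituting their constant states into the functions of their parents. Finally, suppress every vertex with one child by absorbing its function into that of its parent, or into $A$ if it is the root. ∎

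## 5 Upper Bound For OBDDs

*Proof of Theorem 1.* Order the $N\le rn$ decision variables from left to right in $T$, and let $0\le p<N$. The first $p$ variables are the leaves of at most $h$ disjoint subtrees. The subfunction obtained by fixing these variables is determined by the states at the roots of those subtrees.

If at most $r-1$ of the fixed variables are true, then at most $r-1$ of these states differ from their values under the all-zero assignment. This leaves at most $(h|Q|+1)^{r-1}$ subfunctions. If at least $r$ fixed variables are true, the subfunction is either constantly false or says that all remaining variables are false.

Take one node for each $p$ and each such subfunction, let it test variable $p+1$, and lead its edges to the two resulting subfunctions. This is an OBDD of size at most $rn\big((h|Q|+1)^{r-1}+2\big)=O(n\log^{r-1}n)$. ∎

## 6 Upper Bound For Unrestricted BDDs

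The case $r=1$ of Theorem 2 follows from Theorem 1, so assume $r\ge2$. A consistent assignment selects distinct leaves $\ell_1,\dots,\ell_r$ of $T$, where $\ell_i$ is the true decision variable of $x_i$.

### 6.1 Comparison Programs

A **comparison** is a test $\ell_i\prec\ell_j$, where $i\ne j$ and $\prec$ is any linear order of the leaves. A **comparison program** is a decision diagram whose decision nodes make comparisons and whose terminals carry arbitrary outputs. Different nodes may use different orders. A quantity has **cost** $m$ if a comparison program with at most $m$ decision nodes computes it.

Costs compose. Suppose that an algorithm adaptively asks for $O(1)$ quantities, each with $O(1)$ possible values and cost $m$. Then its result has cost $O(m)$, since we can use a separate copy of each program for every sequence of earlier answers.

**Lemma 2.** *If the value of $\mathcal F_{\varphi,G}$ on consistent assignments has cost $m$, then $\mathcal F_{\varphi,G}$ has a BDD of size at most $2(m+r)n$.*

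*Proof.* First check consistency, using at most $2n$ nodes for each $x_i$. Then run the comparison program. A comparison $\ell_i\prec\ell_j$ is replaced by a chain of at most $2n$ nodes, which tests the decision variables of $x_i$ and $x_j$ in the order $\prec$. The first true variable decides the comparison. ∎

### 6.2 Two Basic Operations

For $i\ne j$, let $P_{ij}$ be the downward path from $\ell_i\wedge\ell_j$ to $\ell_i$, with its top vertex removed. For a set $D$ of vertices of $T$, let $d_D(t)$ be the number of ancestors of $t$ in $D$. The case $m=1$ of the next lemma is a version of the color detection tool of Felsner et al. (2020).

**Lemma 3.** *Let the vertices of a set $D$ be colored with $O(1)$ colors, and let $1\le m=O(1)$. At cost $O(1)$, we can find the color of the $m$-th vertex of $D$ on $P_{ij}$ or report that there is no such vertex. Moreover, every function of $\ell_i$ or of $\ell_i\wedge\ell_j$ with $O(1)$ values has cost $O(1)$.*

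*Proof.* First let $m=1$. Add the root and all leaves to $D$, giving the added vertices a new color that means "no such vertex". By treating the bits of the color separately, we may assume that the colors are $0$ and $1$.

Let $T'$ be the tree on $D$ in which the parent of a vertex is its nearest proper ancestor in $D$. Let $p$ and $p'$ be the first vertices of $D$ on $P_{ij}$ and $P_{ji}$. They are distinct siblings in $T'$. Any ordering of the children of all vertices of $T'$ induces a left-to-right order of the leaves. Comparing $\ell_i$ with $\ell_j$ in this order reveals the order of $p$ and $p'$.

For each vertex of $T'$, list its children of color $0$ as $X$ and those of color $1$ as $Y$. Make three comparisons, using the orderings $XY$, $YX$, and $X$ followed by the reverse of $Y$. If the first two answers differ, then $p$ and $p'$ have different colors, and the one that comes first in $XY$ has color $0$. Otherwise they have the same color, which is $1$ exactly when the first and third answers differ. This settles the case $m=1$.

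To compute a function of $\ell_i$, let $D$ be the set of leaves. To compute a function of $\ell_i\wedge\ell_j$, color every nonroot vertex by the value of the function at its parent.

For general $m$, first compute $d_D(v)\bmod m$ for $v=\ell_i\wedge\ell_j$. The required vertex is the first $t\in D$ on $P_{ij}$ with $d_D(t)\equiv d_D(v)\pmod m$. Apply the case $m=1$ to this residue class of $D$. ∎

**Lemma 4.** *Let $g,g'$ map the vertices of $T$ to nonnegative integers of magnitude $O(\log n)$, and let $j,l\ne i$. The test $g(\ell_i\wedge\ell_l)\ge g'(\ell_i\wedge\ell_j)$ has cost $O(\log\log n)$.*

*Proof.* Compare the two numbers bit by bit, starting with the most significant bit. Each pair of bits has cost $O(1)$ by Lemma 3. The program continues only if the bits agree, so it needs just one copy of the subprogram for each of the $O(\log\log n)$ positions. ∎

### 6.3 Running An Automaton Along A Path

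**Lemma 5.** *Label the nonroot vertices of $T$ with letters, and fix a deterministic word automaton with $s=O(1)$ states. Let $v=\ell_i\wedge\ell_j$, and let $u$ be either $\ell_i$ or $\ell_i\wedge\ell_l$, where $j,l\ne i$. Consider the inputs for which $u$ lies on $P_{ij}$. The state reached after reading the labels of $P_{ij}$, down to and including $u$, has cost $O(1)$ if $u=\ell_i$, and cost $O(\log\log n)$ otherwise.*

*Proof.* As in Felsner et al. (2020), we rank the states at every vertex so that the rank never increases along a run. Rank the states at the root arbitrarily by $1,\dots,s$. For a nonroot vertex $t$, let $q_1,\dots,q_s$ be the states in the order of their ranks at the parent of $t$. Let $q_1',\dots,q_s'$ be their successors under the label of $t$. Keep only the first occurrence of each state in this list and append the missing states. The resulting list is the ranking at $t$.

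Let $\pi_t(e)$ be the rank of $q_e'$ at $t$. Then $\pi_t(e)\le e$, with equality exactly when $q'_1,\dots,q'_e$ are pairwise distinct. The sets $D_e=\{t:\pi_t(e)<e\}$ therefore satisfy
$$D_1\subseteq D_2\subseteq\dots\subseteq D_s.$$

We simulate the run by jumping from one drop of the rank to the next. We maintain the current rank $e$ and the list of the maps $\pi_t$ at which the rank has dropped so far. Initially the list is empty and $e$ is the rank of the initial state at $v$, which Lemma 3 provides.

The rank dropped at every vertex of $D_e$ on the part of the path simulated so far. Indeed, the rank just before such a vertex was some $e'\ge e$, and $D_e\subseteq D_{e'}$. We therefore know the number $m$ of vertices of $D_e$ on this part: it is the number of recorded maps $\pi$ with $\pi(e)<e$. In particular, $m<s$.

The next drop occurs at the $(m+1)$-th vertex of $D_e$ on $P_{ij}$, provided that this vertex exists and is an ancestor of $u$. If $u=\ell_i$, Lemma 3 decides whether this is so. Otherwise, we use Lemma 4 to test whether
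$$d_{D_e}(u)\ge d_{D_e}(v)+m+1.$$
If there is a next drop, we find its map by Lemma 3, with $\pi_t$ as the color of $t$, and update the rank and the list.

There are fewer than $s$ drops. After the last one, we find the ranking at $u$ by Lemma 3 and output the state of rank $e$. We have asked for $O(1)$ quantities, each with $O(1)$ values. ∎

### 6.4 Proof Of The Upper Bound

*Proof of Theorem 2.* The **skeleton** consists of the selected leaves and their pairwise lowest common ancestors. Under the ancestor relation it is a binary tree with $r$ leaves. If $r=2$, its shape is fixed. Otherwise, we use Lemma 4 to compare the depths of $\ell_i\wedge\ell_l$ and $\ell_i\wedge\ell_j$ for all distinct $i,j,l$. This tells us which selected leaves are below each $\ell_i\wedge\ell_j$, and so it determines the shape.

For a nonroot vertex $t$ of $T$ with parent $p$, define the following objects.

- The map $e_t:Q\to Q$ gives the state of $p$ from the state of $t$ when all leaves below the sibling of $t$ are false.
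- The set $A_p$ consists of the states of $p$ that lead to acceptance when all leaves not below $p$ are false.

Label $t$ with $e_t$, $\delta_p$, $A_p$, and a bit saying whether $t$ is a left child. There are $O(1)$ possible labels.

Let $v=t_0,t_1,\dots,t_m=u$ be the path in $T$ corresponding to an edge of the skeleton. No selected leaf is below a sibling of $t_2,\dots,t_m$. Hence the state of $t_1$ is obtained from that of $u$ by the map $e_{t_2}\circ\dots\circ e_{t_m}$. An automaton with $O(1)$ states that reads the labels of $t_1,\dots,t_m$ can compute this map and remember the label of $t_1$.

Apply Lemma 5 to each of the $2r-2$ edges of the skeleton. The selected leaves have state $1$, so the answers determine the states of all skeleton vertices from the bottom up. They also provide the set $A_v$ for the top vertex $v$ of the skeleton, and thus the value of $\mathcal F_{\varphi,G}$.

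The total cost is $O(\log\log n)$. If $r=2$, both edges of the skeleton end in leaves, and the cost is $O(1)$. Lemma 2 completes the proof. ∎

## 7 A Lower Bound For Unrestricted BDDs

### 7.1 The Formula

Order the leaves of $T_h$ from left to right. For leaves $a<b<c$, the vertices $a\wedge b$ and $b\wedge c$ are distinct ancestors of $b$. Call the triple **left-leaning** if $a\wedge b$ is the lower one, and **right-leaning** otherwise.

Let $\tau(x,y,z)$ say that there are two disjoint connected sets of vertices, one containing $x$ and $y$, and the other containing $z$ and a vertex of degree two. In $T_h$, this means that $z$ is not below $x\wedge y$. Thus leaves $a<b<c$ satisfy $\tau(a,b,c)$ exactly when they are left-leaning.

We first show that a small BDD yields a coloring of pairs of leaves that distinguishes the two shapes. We then show that such a coloring needs many colors.

### 7.2 From A BDD To A Coloring

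Let the pairs of a set $S$ of leaves be colored. A triple has color $\gamma$ if all three of its pairs do. The coloring is **separating** if there is no color that is taken by both a left-leaning and a right-leaning triple.

**Lemma 6.** *Let $B$ be a BDD for $\mathcal F_{\tau,T_h}$, and put $s=\lceil 2|B|/2^h\rceil$ and $d=3s+3$. Then some set of at least $2^{h-1}/d^{2d}$ leaves has a separating coloring with at most $16^d$ colors.*

*Proof.* Regard the $0$-successor of a decision node as its parent. The nodes of $B$ then form a forest rooted at the two terminals. Number the nodes of this forest in preorder. Let $\mathrm{in}(u)$ be the number of $u$, and let $\mathrm{out}(u)$ be the largest number in its subtree. The path of $0$-edges starting at $u$ contains $v$ if and only if
$$\mathrm{in}(v)\le\mathrm{in}(u)\le\mathrm{out}(v).\tag{1}$$
The numbers $\mathrm{in}(v)$ decrease along this path.

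For a leaf $a$ of $T_h$, list the nodes that test $[x=a]$, $[y=a]$ or $[z=a]$ as $u_1(a),\dots,u_m(a)$. At least half of the leaves have $m\le s$, and we consider only these. Let $\kappa(a)$ be the tuple of the following $3m+3\le d$ numbers:

- for each $u=u_i(a)$, the numbers $\mathrm{in}(u)$, $\mathrm{out}(u)$ and $\mathrm{in}(u')$, where $u'$ is the $1$-successor of $u$;
- the number $\mathrm{in}$ of the root of $B$;
- the numbers $\mathrm{in}$ and $\mathrm{out}$ of the $1$-terminal.

The *type* of $a$ records $m$, which of $x,y,z$ each $u_i(a)$ refers to, and the results ($<$, $=$ or $>$) of all comparisons between entries of $\kappa(a)$. There are at most $(s+1)3^sd^d\le d^{2d}$ types. Let $S$ be a largest set of leaves of one type.

For $a<b$ in $S$, list the distinct numbers occurring in $\kappa(a)$ or $\kappa(b)$ in increasing order. For each of them, record whether it occurs only in $\kappa(a)$, only in $\kappa(b)$, or in both. The resulting word is the color of the pair. It has length at most $2d$, so there are at most $4^{2d}$ colors. The color and the common type determine all comparisons between entries of $\kappa(a)$ and entries of $\kappa(b)$.

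Consider the run of $B$ on the encoding of $(a,b,c)$, where $a<b<c$ are in $S$. Call a node *active* if it tests $[x=a]$, $[y=b]$ or $[z=c]$. The type determines which positions of the three lists hold active nodes.

The run proceeds in rounds. A round starts at a node $u$ that is the root or the $1$-successor of an active node, and follows $0$-edges to the first active node. That node is the active $v$ that satisfies (1) and has the largest $\mathrm{in}(v)$. If there is none, the run accepts exactly when (1) holds for the $1$-terminal.

By induction on the rounds, the list positions of the visited active nodes, and the output, depend only on the type and on comparisons between entries of $\kappa(a)$, $\kappa(b)$ and $\kappa(c)$. Each comparison involves at most two of these tuples. Hence $B$ gives the same output on any two triples of the same color, and the coloring is separating. ∎

### 7.3 A Ramsey Lemma

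**Lemma 7.** *If a set $S$ of leaves of $T_h$ has a separating coloring with at most $K$ colors, then $|S|\le(2hK)^K$.*

*Proof.* We show by induction on $j\le K$ that $|S|\le(2hK)^j$ if at most $j$ colors occur on $S$. This is clear if $|S|\le1$, which covers $j=0$. Let $|S|\ge2$.

Walk from the root to a leaf, always choosing a child with at least as many elements of $S$ below it as its sibling. The $h$ subtrees left aside contain $|S|-1\ge|S|/2$ elements of $S$. So at some vertex, the sets $L$ and $R$ of elements of $S$ below its left and right child both have size at least $|S|/(2h)$. Let $\gamma$ be a most frequent color between $L$ and $R$.

Suppose that no right-leaning triple has color $\gamma$. Some $a\in L$ is joined in color $\gamma$ to a set $S'\subseteq R$ of size at least $|R|/K$. No pair in $S'$ has color $\gamma$, since it would form a right-leaning triple of that color with $a$.

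Otherwise no left-leaning triple has color $\gamma$. Symmetrically, some $c\in R$ gives a set $S'\subseteq L$ of size at least $|L|/K$ on which $\gamma$ does not occur.

In both cases, the induction hypothesis gives $|S|/(2hK)\le|S'|\le(2hK)^{j-1}$. ∎

### 7.4 Proof Of The Lower Bound

*Proof of Theorem 3.* Let $B$, $s$ and $d$ be as in Lemma 6, and put $K=16^d$. Lemmas 6 and 7 give
$$h-1\le 2d\log d+K\log(2hK).$$
If $K\le\sqrt h$, the right-hand side is $O(\sqrt h\log h)$, which is impossible for large $h$. Thus $d>(\log h)/8$, and
$$|B|>(s-1)\,2^{h-1}>\Big(\frac{\log h}{24}-2\Big)2^{h-1}.$$
Since $n<2^{h+2}$, this is $\Omega(n\log\log n)$. ∎

## 8 A Lower Bound For FBDDs

Fix $r\ge2$ and put $q=r^2$. In this section, constants depend only on $r$, and $h$ is sufficiently large.

### 8.1 The Formula

We work in $G=T_{h+q-1}$. Its $2^h$ vertices of height $q-1$ are called **sites**. A vertex $a$ of height less than $q$ is below a unique site $\bar a$, and we call $\bar a$ the site of the decision variables $[x_i=a]$. A vertex has **level** $t$ if there are $2^t$ sites below it. For sites $y,y'$, let $\mathrm{par}(y,y')$ be the depth of $y\wedge y'$ modulo $2$.

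Enumerate $[r]\times[r]$ as $p_0,\dots,p_{q-1}$. A tuple of vertices **selects** the pair $p_\sigma$, where $\sigma$ is the sum of their heights modulo $q$. The formula $\mu_r(x_1,\dots,x_r)$ says that all $x_l$ have height less than $q$, and that the selected pair $(i,j)$ satisfies
$$i=j\quad\text{or}\quad\mathrm{par}(\bar x_i,\bar x_j)=0.$$
By Section 2.1, this can be written in $\mathit{MSO}_2$ independently of $h$. Fix an FBDD $B$ for $\mathcal F=\mathcal F_{\mu_r,G}$.

### 8.2 What A Node Has To Remember

A **history** $\alpha$ is a path from the root of $B$, viewed as a sequence of tests and answers, such that each $x_i$ receives at most one answer $1$ and some $x_i$ receives none. The test at the end node of the path is not part of $\alpha$.

Let $I(\alpha)$ be the set of indices that have received an answer $1$. For $i\in I(\alpha)$, let $[x_i=a_i]$ be the variable that received it. We only consider histories in which all $a_i$ have height less than $q$. Let $\sigma(\alpha)$ be the sum of these heights modulo $q$. We use three notions relative to $\alpha$.

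- A decision variable of $x_l$ is **open** if $l\notin I(\alpha)$.
- A site is **fresh** if $\alpha$ has tested no open variable with this site.
- For $i\in I(\alpha)$, a vertex $v$ is **$i$-live** if there are fresh sites $y,y'$ below $v$ with $\mathrm{par}(\bar a_i,y)\ne\mathrm{par}(\bar a_i,y')$.

Extending a history by one test destroys the freshness of at most one site. If $v$ is not an ancestor of $\bar a_i$, then $\bar a_i\wedge y$ is the same for all sites $y$ below $v$. Hence every $i$-live vertex is an ancestor of $\bar a_i$, and each level contains at most one.

**Lemma 8.** *A history with a fresh site ends in a decision node. This node and $\sigma(\alpha)$ together determine $I(\alpha)$ and, for every $i\in I(\alpha)$, the set of $i$-live vertices.*

*Proof.* Let $g$ be the restriction of $\mathcal F$ by the answers in $\alpha$. Since $B$ is read-once, the end node of $\alpha$ computes $g$.

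If $y$ is fresh, we can complete $\alpha$ to a consistent assignment by placing all $x_l$ with $l\notin I(\alpha)$ below $y$. By choosing their heights, we can select any pair. Selecting $(1,1)$ gives a model of $g$, whereas the all-zero completion is inconsistent. So $g$ is not constant, and the end node is a decision node.

Flipping one variable of a model of $\mathcal F$ makes it inconsistent. Hence the set $U$ of variables on which $g$ depends is exactly the set of variables not tested by $\alpha$. An index $i$ belongs to $I(\alpha)$ exactly when the models of $g$ set no variable of $x_i$ in $U$ to true. Thus $g$ determines $I(\alpha)$ and the fresh sites.

Finally, let $i\in I(\alpha)$, let $l\notin I(\alpha)$, and let $y$ be fresh. Knowing $\sigma(\alpha)$, we can choose a completion below $y$ that selects $(i,l)$. It satisfies $g$ exactly when $\mathrm{par}(\bar a_i,y)=0$. These values determine the $i$-live vertices. ∎

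### 8.3 Constructing Many Histories

Put $\Delta=\lfloor h/(2r)\rfloor$. A **scale** is a sequence of integers $t_1,\dots,t_r$ with $t_r=0$ and
$$2(r-j)\Delta\le t_j\le\big(2(r-j)+1\big)\Delta\qquad\text{for }j<r.$$
There are at least $\Delta^{r-1}$ scales. Each satisfies $t_1\le h$ and $t_j-t_{j+1}\ge\Delta$.

Fix a scale. For $j=1,\dots,r$, we declare some vertices of level $t_j$ **visited**. Each visited vertex $v$ of level $t_j$ gets a history $\alpha_v$ with the following property.

$(*)$ We have $|I(\alpha_v)|=j-1$, all sites below $v$ are fresh, and the end node of $\alpha_v$ tests an open variable whose site is below $v$.

All vertices $v$ of level $t_1$ are visited. To obtain $\alpha_v$, follow $0$-edges from the root of $B$ to the first node that tests a variable whose site is below $v$. By Lemma 8, we cannot reach a terminal earlier.

Now let $v$ be a visited vertex of level $t_j$, where $j<r$, and let the end node of $\alpha_v$ test $[x_i=a]$. Answer $1$. The result is a history in which all sites below $v$ are still fresh. Let $v'$ be the child of $v$ that is not an ancestor of $a$. The other child of $v$ has a child $v''$ that is not an ancestor of $a$. The function $\mathrm{par}(\bar a,\cdot)$ takes one value on the sites below $v'$ and the opposite value on those below $v''$. Therefore:

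$(**)$ The vertex $v$ is $i$-live in every extension of this history that has a fresh site below $v'$ and a fresh site below $v''$.

Continue along $0$-edges until, for the first time, half of the sites below one of $v',v''$ are no longer fresh. Denote that vertex by $v^*$. By Lemma 8, this moment is reached. The nodes at which these answers $0$ are given form the **run** of $v$. Before each of these answers, more than half of the sites below each of $v'$ and $v''$ are fresh.

A vertex $z$ of level $t_{j+1}$ below $v^*$ is visited if the run tests an open variable whose site is below $z$. Let $\alpha_z$ be the history just before the first such test. It satisfies $(*)$.

These vertices $z$ cover at least half of the sites below $v^*$, and so at least one eighth of the sites below $v$. Consequently, at least $2^h/8^{r-1}$ sites are visited.

### 8.4 Proof Of The Lower Bound

*Proof of Theorem 4.* We may assume $|B|\le2^hh^r$, since otherwise there is nothing to prove.

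Fix a scale. Call a visited vertex of level $t_j$, where $j<r$, **slow** if its run has more than $2^{t_j+\Delta/2}$ nodes. By $(**)$, a visited vertex is $i$-live for some $i$ at every node of its run. There are $q$ values of $\sigma$ and $r$ indices, so by Lemma 8 a node belongs to the runs of at most $qr$ vertices of level $t_j$. This level therefore has at most $qr|B|\,2^{-t_j-\Delta/2}$ slow vertices.

Summing over the levels, the number of sites with a slow ancestor is at most
$$qr^2|B|\,2^{-\Delta/2}=o(2^h).$$
Call a pair of a scale and a site $y$ **clean** if, for this scale, $y$ is visited and has no slow ancestor. There are at least $\Delta^{r-1}2^h/8^r$ clean pairs. We map each of them to the end node of $\alpha_y$, and show that a node has only constantly many preimages.

Take a clean pair, and let $v_1,\dots,v_r=y$ be the visited ancestors of $y$. For $j<r$, let $i_j$ be the index that received the answer $1$ at the end node of $\alpha_{v_j}$.

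We claim that $v_j$ is $i_j$-live in $\alpha_y$. In the history $\alpha_{v_{j+1}}$, each of $v_j'$ and $v_j''$ has more than $2^{t_j-3}$ fresh sites below it. No $v_m$ is slow, so $\alpha_{v_{m+1}}$ extends $\alpha_{v_m}$ by at most $2^{t_m+\Delta/2}$ tests. Hence the number of tests by which $\alpha_y$ extends $\alpha_{v_{j+1}}$ is at most
$$\sum_{m=j+1}^{r-1}2^{t_m+\Delta/2}\le r\,2^{t_j-\Delta/2}\le2^{t_j-3}.$$
Each test destroys the freshness of at most one site, and the claim follows from $(**)$.

The site $y$ is below $v_j'$ or $v_j''$. No vertex below either of them is $i_j$-live, because none is an ancestor of $\bar a_{i_j}$. So the lowest $i_j$-live ancestor of $y$ has level $t_j$ or $t_j-1$.

The end node of $\alpha_y$ determines $y$, which is the site of the variable it tests. By Lemma 8, this node also determines the scale once we are given $\sigma(\alpha_y)$, the sequence $i_1,\dots,i_{r-1}$, and $r-1$ further bits. A node thus has at most $q\,r!\,2^{r-1}$ preimages, and
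$$|B|\ge\frac{\Delta^{r-1}\,2^h}{8^r\,q\,r!\,2^{r-1}}=\Omega(2^hh^{r-1}).$$
Since $n<2^{h+q+1}$, the theorem follows. ∎

## 9 Additional Notes

### 9.1 Minor-Closed Classes

Among minor-closed classes, the linear OBDD bound of Kučera and Martinek cannot be extended beyond bounded pathwidth, even if all restrictions on the BDD are dropped.

**Corollary 1.** *For a minor-closed class $\mathcal C$ of graphs, the following are equivalent.*

1. *$\mathcal C$ has bounded pathwidth.*
2. *Every fixed $\mathit{MSO}_2$ formula has OBDDs of size $O(n)$ on $\mathcal C$.*
3. *Every fixed $\mathit{MSO}_2$ formula has BDDs of size $O(n)$ on $\mathcal C$.*
4. *The formula $\tau$ has BDDs of size $o(n\log\log n)$ on $\mathcal C$.*

*Proof.* The implication from 1 to 2 is Theorem 2 of Kučera and Martinek (2026). The implications from 2 to 3 and from 3 to 4 are immediate. Graphs that exclude a fixed forest as a minor have bounded pathwidth (Robertson and Seymour 1983). So if 1 fails, then $\mathcal C$ contains every $T_h$, and 4 fails by Theorem 3. ∎

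### 9.2 The Role Of Free Set Variables

For every $\varepsilon>0$, we have $\log n\le(r/\varepsilon)\,n^{\varepsilon/r}$. By Theorem 1, object formulas therefore have OBDDs of size at most $f(k)(r/\varepsilon)^{r-1}n^{1+\varepsilon}$. The free set variables in the $n^{\Omega(w)}$ lower bound of Kučera and Martinek are thus necessary.

## 10 Conclusion

For formulas without free set variables on graphs of bounded treewidth, we have determined the worst-case sizes of OBDDs, FBDDs and unrestricted BDDs for every arity, up to factors depending on the formula and the treewidth. Choosing the order of the tests adaptively does not improve the worst case. Repeating tests removes the overhead for $r=2$ and reduces it to $\log\log n$ for $r\ge3$, where SDDs remain asymptotically smaller.

Two questions remain. The BDDs of Theorem 2 may test a variable about $\log\log n$ times on one path, and we do not know the optimal size when only a constant number of repetitions is allowed. The proof of Theorem 3 uses determinism, because the $0$-edges must form a forest. We do not know whether all object formulas have nondeterministic branching programs of linear size on graphs of bounded treewidth.
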